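\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\smax}{smax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Sparse Self-Expression with Semidefinite Guarantees at the Ramanujan Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-expressive methods for subspace segmentation learn a matrix $Z$ with $X=XZ$. Sparse reconstruction gives a sparse $Z$, but controls neither its symmetry nor its spectrum. Low-Rank Representation (LRR) gives a valid kernel with known spectrum, but a dense one. We show that both can be had at once. For every data matrix with $n$ columns and rank $r$, and every $\eps\in(0,1)$, we construct a symmetric $Z$ with $X=XZ$ that has $r$ eigenvalues equal to $1$, all others in $[0,\eps]$, and at most $(16+O(\sqrt\eps))\,nr/\eps^2$ nonzero entries off the diagonal. For independent subspaces of dimensions $d_i$ with $n_i$ points each, $nr$ becomes $\sum_i n_id_i$, the order of the $\ell_1$ graph. The order of the bound is optimal in the worst case for $\eps\le1/4$. The constant $16$ is optimal, already at rank one, among kernels that keep the signs of the LRR solution. The main tool applies to every symmetric matrix $A$. For $k\ge Cr$, it reweights $A$ to average degree $k$, leaves its action on a prescribed $r$-dimensional subspace unchanged, and makes spectral error at most $(2+o(1))\nrm{\,|A|\,}_2/\sqrt k$. Here $|A|$ is the entrywise absolute value, and $o(1)\to0$ as $k/r\to\infty$, uniformly in $n$. This is the rate of Ramanujan graphs. The construction is deterministic and takes polynomial time in real arithmetic.
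\end{abstract}

\section{Introduction}

Let the columns of $X=[x_1,\dots,x_n]$ be data vectors from a union of subspaces. A self-expressive method writes $X=XZ$ and passes the magnitudes of the coefficients to Spectral Clustering (SC). Ni, Sun, Yuan, Yan and Cheong~\cite{ni} pointed out two defects of the affinities obtained by sparse reconstruction: they have to be symmetrized afterwards, and nothing is known beforehand about their spectrum. They asked for a valid kernel instead, and obtained one in the low-rank model. They proved that
\[
\min\ \nrm{Z}_*\quad\text{s.t.}\quad X=XZ
\]
(LRR) and the same program with the constraint $Z\succeq0$ (LRR-PSD) have a common unique minimizer. It is the orthogonal projector $P$ onto the row space of $X$.

The projector is in general dense within each cluster, and the sparse case, which motivated the question, was left aside. We take it up in the following form.

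\begin{problem}[Sparse Valid Kernel]\label{prob}
Given $X$ and $\eps\in(0,1)$, find a symmetric matrix $Z$, as sparse as possible, such that
\begin{equation}\label{eq:valid}
X=XZ,\qquad P\preceq Z\preceq P+\eps(I-P).
\end{equation}
\end{problem}

We call a matrix satisfying~\eqref{eq:valid} an \emph{$\eps$-valid kernel} for $X$. It is feasible for LRR-PSD. Its eigenspace for the eigenvalue $1$ is the row space of $X$, and its other eigenvalues lie in $[0,\eps]$.

The simplest instance is already nontrivial. If $X=(1,\dots,1)$, Problem~\ref{prob} asks for a weighted expander. A $k$-regular Ramanujan graph~\cite{lps}, with suitable self-loops, solves it with $k\sim16/\eps^2$. We prove that every data matrix can do as well, at a cost of a factor $r$ in the average degree.

\subsection{Prior Work on Sparse and Low-Rank Affinities}

LRR is due to Liu, Lin and Yu~\cite{liu}. Its solution $P$ is the shape interaction matrix~\cite{ck,wei}, which is block-diagonal when the subspaces are independent. In that setting the $\ell_1$ graph~\cite{l1} and sparse subspace clustering~\cite{ssc} use at most $d_i$ coefficients for a point in a subspace of dimension $d_i$. Their graphs can, however, be disconnected within a cluster~\cite{nh}. Later models trade sparsity against connectivity by mixing penalties~\cite{wxl,ensc}, or impose symmetry or block structure~\cite{sym,bdr}. We know of no guarantee for these models that combines~\eqref{eq:valid} with a bound on the number of nonzeros.

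Sampling the entries of $P$ independently~\cite{am,dz,bkks} gives a spectral approximation. It destroys the identity $X=XZ$, and it costs a factor $\log n$. The sharp estimates for independent entries~\cite{bvh} reach the constant of Ramanujan graphs only when the degree is much larger than $\log n$. The dual certificates of matrix completion do satisfy the identity. On a random pattern they use order $\mu nr\log n$ entries, where $\mu$ is the coherence, and this is the optimal sampling rate there~\cite{yan,hariri}.

For graphs, Batson, Spielman and Srivastava~\cite{bss} removed the logarithm, using twice as many edges as a Ramanujan graph of the same quality. Interlacing polynomials~\cite{mss} give the Ramanujan bound for signings, at one end of the spectrum. Sparsifiers based on discrepancy~\cite{rr,lwz} can preserve linear constraints, with unspecified constant factors. We expect that those methods would also give the order of our bound, although we have not seen it stated. Their analyses do not give the sharp constant.

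\subsection{Our Investigation and Contributions}

We obtain three results.

1) Every data matrix has an $\eps$-valid kernel with at most $(16+O(\sqrt\eps))nr/\eps^2$ off-diagonal nonzeros (Theorem~\ref{thm:main}). No incoherence, sampling model or condition number is involved. The kernel can also be made to reproduce the normalized Laplacian that SC would build from LRR, to a prescribed additive error.

2) Every symmetric matrix can be sparsified at the Ramanujan rate, at both ends of the spectrum and under exact linear constraints (Theorem~\ref{thm:sparse} and Corollary~\ref{cor:ram}). In particular, every weighted graph has a reweighted subgraph of average degree at most $k$ with the same weighted degrees, whose normalized Laplacian is within $(2+O(k^{-1/4}))/\sqrt k$ of the original.

3) The order in 1) is optimal in the worst case for $\eps\le1/4$. As $\eps\to0$ at a fixed rank, we determine the optimal leading constant up to a factor of four. Among sign-preserving matrices, the constants $16$ and $2$ cannot be lowered (Theorem~\ref{thm:lower}).

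The kernel inherits the segmentation of LRR, so we make no new claim about dependent subspaces. All sparsity bounds concern the average degree.

\section{Sparse Self-Expression with Semidefinite Guarantees}

We first fix notation. We then state the sparsification theorem and derive its consequences for clean and for corrupted data. The last subsection reduces the theorem to a rounding problem.

\subsection{Notation and Preliminaries}

We write $\nrm{\cdot}_2$, $\nrm{\cdot}_F$ and $\nrm{\cdot}_*$ for the operator, Frobenius and nuclear norms, and $|A|$ for the entrywise absolute value. Note that
\[
\nrm{A}_2\le\nrm{\,|A|\,}_2\le\nrm{A}_F.
\]
The vector $\diag(A)$ is the diagonal of $A$, and $\Diag(v)$ is the diagonal matrix built from $v$. The all-ones vector is $\one$, and $C$ denotes an absolute constant.

The \emph{graph} of a symmetric matrix $A$ has an edge $e=\{i,j\}$ whenever $i\ne j$ and $A_e:=A_{ij}\ne0$. The number of off-diagonal nonzeros is $\off(A)$, so the average degree is $\off(A)/n$. The matrix $B_e$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

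Let $W$ be $|A|$ with its diagonal set to zero, and let $D=\Diag(W\one)$. SC works with the normalized Laplacian
\[
\cL(A)=I-D^{-1/2}WD^{-1/2},
\]
where $D^{-1/2}$ is taken to be zero at isolated vertices.

\begin{definition}[Reweighting]
Given numbers $s_e\ge0$ on the edges of the graph of $A$, the matrix $A[s]$ has the same diagonal as $A$ and the off-diagonal entries $s_eA_e$.
\end{definition}

A reweighting creates no new nonzero entry and reverses no sign. Running times refer to real arithmetic, with square roots, exponentials, logarithms and symmetric eigendecompositions available at polynomial cost.

\subsection{Clean Data -- Sparsity at the Ramanujan Rate}

Our general result treats several matrices with one set of weights.

\begin{theorem}[Sparsification]\label{thm:sparse}
Let $A_1,\dots,A_h$ be symmetric $n\times n$ matrices, and let $\cE$ be the union of their edge sets. Let $\lambda_a\ge\nrm{\,|A_a|\,}_2$, $0<\eta_a\le\lambda_a$ and $0<\delta\le1/30$. Fix $q$ linear functionals on $\R^\cE$. There is a nonnegative $s\in\R^\cE$ such that
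\begin{enumerate}
\item[(i)] each functional takes the same value at $s$ and at $\one$;
\item[(ii)] $\nrm{A_a[s]-A_a}_2\le\eta_a$ for every $a$;
\item[(iii)] $2\,\#\{e:s_e>0\}$ is at most
\begin{equation}\label{eq:count}
(4+64\delta)\,n\sum_{a=1}^h\frac{\lambda_a^2}{\eta_a^2}+\frac{2q}{\delta}+\frac{4hn}{\delta^3}.
\end{equation}
\end{enumerate}
It can be found deterministically in time polynomial in $n,h,q$ and $1/\delta$.
\end{theorem}

The proof is given in Sections~\ref{sec:round} and~\ref{sec:complexity}. We draw the consequences first.

\begin{corollary}[Ramanujan Rate]\label{cor:ram}
Let $A$ be symmetric, let $\mathcal V\subset\R^n$ have dimension $r\ge1$, and let $k\ge Cr$. Then $A$ has a reweighting $\widehat A$ with $\off(\widehat A)\le kn$, with $\widehat Av=Av$ for all $v\in\mathcal V$, and with
\[
\Vert\widehat A-A\Vert_2\le\Bigl(2+Ck^{-1/4}+C\sqrt{r/k}\Bigr)\frac{\nrm{\,|A|\,}_2}{\sqrt k}.
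\]
\end{corollary}

\begin{proof}
We may assume $A\ne0$. Agreement on $\mathcal V$ amounts to $q=nr$ linear equations in $s$. Take $\delta=\max\{k^{-1/4},\sqrt{r/k}\}$. The last two terms of~\eqref{eq:count} then total at most $6\delta kn$. Put $\lambda=\nrm{\,|A|\,}_2$ and choose $\eta$ so that $(4+64\delta)\lambda^2/\eta^2=(1-6\delta)k$.
\end{proof}

For a weighted graph, take $A=D^{-1/2}WD^{-1/2}$ and let $\mathcal V$ be spanned by $D^{1/2}\one$. Then $\nrm{\,|A|\,}_2\le1$ and the weighted degrees are preserved, which gives the statement about graphs in the introduction. The error here is additive. The guarantee of~\cite{bss} is multiplicative, with error about $2\sqrt2/\sqrt k$, and neither statement implies the other.

We now solve Problem~\ref{prob}.

\begin{theorem}[Sparse Valid Kernels]\label{thm:main}
Let $X$ have no zero column. Suppose that, up to a permutation, $P$ is block-diagonal with blocks $P_i$ of sizes $n_i$ and ranks $d_i$; a single block is allowed. For all $\eps\in(0,1)$ and $\gamma\in(0,1]$ there is an $\eps$-valid kernel $Z$ such that
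\begin{enumerate}
\item[(i)] $\displaystyle\off(Z)\le(1+C\sqrt\eps)\Bigl(\frac{16}{\eps^2}\sum_in_id_i+\frac{4n}{\gamma^2}\Bigr)$;
\item[(ii)] each off-diagonal entry $Z_{jl}$ is a nonnegative multiple of $P_{jl}$;
\item[(iii)] $\nrm{\cL(Z)-\cL(P)}_2\le\gamma$.
\end{enumerate}
It can be computed from $X$, without labels, in time polynomial in the size of $X$ and in $1/\eps$.
\end{theorem}

With $\gamma=\sqrt\eps$, the bound in (i) becomes $(16+O(\sqrt\eps))\sum_in_id_i/\eps^2$, and $\sum_in_id_i\le nr$. Zero columns can be set aside and given zero rows and columns in $Z$.

\begin{proof}
Work on the connected components of the graph of $P$. They refine the given blocks, and refining does not increase $\sum_in_id_i$. A component with one vertex needs no reweighting. On any other component, let $W$ and $D$ be the affinity and degree matrices of $P_i$, and apply Theorem~\ref{thm:sparse} with
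\begin{align*}
A_1&=P_i, &\lambda_1&=\sqrt{d_i}, &\eta_1&=\eps/2,\\
A_2&=D^{-1/2}WD^{-1/2}, &\lambda_2&=1, &\eta_2&=\gamma.
\end{align*}
The choice of $\lambda_1$ is allowed because $\nrm{P_i}_F=\sqrt{d_i}$. Require that $P_i[s]$ fix a basis of the range of $P_i$ and that $W[s]\one=W\one$. These are $q\le2n_id_i$ equations. With $\delta=\sqrt\eps/30$, the last two terms of~\eqref{eq:count} are at most $Cn_id_i\eps^{-3/2}$. Summing over components gives the count in (i).

Assemble the blocks into $P[s]$, put $\eta=\eps/2$, and set
\[
Z=\frac{P[s]+\eta I}{1+\eta}.
\]
The symmetric matrix $P[s]$ fixes the row space of $X$, so it preserves the orthogonal complement. On that complement its eigenvalues lie in $[-\eta,\eta]$. Hence $Z$ fixes the row space and has its other eigenvalues in $[0,\eps]$, which is~\eqref{eq:valid}. Property (ii) is immediate. The weighted degrees of $Z$ are those of $P$ divided by $1+\eta$. On each component, therefore, $\cL(Z)-\cL(P)=A_2-A_2[s]$, and (iii) follows.
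\end{proof}

The spectral guarantee also excludes the over-segmentation found in~\cite{nh}.

\begin{corollary}[Exact Segmentation]
Suppose that the subspaces are independent, that $n_i>d_i$, and that any $d_i$ points of the $i$th cluster are linearly independent. Then the connected components of the graph of $Z$ in Theorem~\ref{thm:main} are exactly the clusters. The $i$th component stays connected after any $d_i-1$ of its vertices are deleted.
\end{corollary}

\begin{proof}
The matrix $P$ is block-diagonal, and its $i$th block projects onto the row space $\mathcal V_i$ of the $i$th cluster~\cite{ck,ni}. By (ii), no edge joins two clusters. For connectivity we use an argument familiar from orthogonal representations of graphs~\cite{lss}.

On the $i$th cluster, $L=I-Z$ is positive semidefinite with kernel $\mathcal V_i$. A nonzero vector of $\mathcal V_i$ has at most $d_i-1$ zero entries. Suppose that deleting a set $R_0$ of at most $d_i-1$ vertices leaves two nonempty sets $R_1,R_2$ with no edge between them. As $n_i>d_i$, we can enlarge $R_0$ to size $d_i-1$ while keeping both sets nonempty.

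Choose a nonzero $v\in\mathcal V_i$ that vanishes on $R_0$. It vanishes nowhere else. Write $v=v_1+v_2$ with $v_j$ supported on $R_j$. Then
\[
0=v^\top Lv=v_1^\top Lv_1+v_2^\top Lv_2,
\]
so $v_1\in\mathcal V_i$. But $v_1$ is nonzero and has at least $d_i$ zeros, a contradiction.
\end{proof}

\subsection{Data Containing Outliers and Noise}

The robust LRR-PSD program of~\cite{ni} returns a pair $(Z_0,E_0)$ with $Z_0\succeq0$ and $X=XZ_0+E_0$. Any such pair can be sparsified, whichever norm was used for the error term.

\begin{corollary}
Let $(Z_0,E_0)$ be such a pair, and let $X$ have rank $r$. For $0<\eta\le\nrm{Z_0}_F$ and $0<\delta\le1/30$ there is a matrix $Z\succeq0$ with
\begin{gather*}
X=XZ+\frac{E_0}{1+\eta},\qquad \nrm{Z-Z_0}_2\le\eta\max\{2,\nrm{Z_0}_2\},\\
\frac{\off(Z)}n\le(4+64\delta)\frac{\nrm{Z_0}_F^2}{\eta^2}+\frac{2r}\delta+\frac4{\delta^3}.
\end{gather*}
\end{corollary}

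\begin{proof}
Apply Theorem~\ref{thm:sparse} to $Z_0$, with $nr$ equations that express $XZ_0[s]=XZ_0$. Put $Z=(Z_0[s]+\eta I)/(1+\eta)$. The formula for the residual follows by substitution. Moreover,
\[
(1+\eta)(Z-Z_0)=(Z_0[s]-Z_0+\eta I)-\eta Z_0,
\]
and the matrix in parentheses on the right has its spectrum in $[0,2\eta]$. This gives both $Z\succeq0$ and the norm bound.
\end{proof}

The residual is only rescaled, so the same entries or samples are flagged as corrupted.

\subsection{Sparsification via a Semidefinite Potential}\label{sec:round}

We will choose sampling probabilities $p_e$ and round most of them to $0$ or $1$. The few that remain fractional are kept as edges, and they are what allows the linear equations to hold exactly.

\begin{lemma}[Rounding]\label{lem:round}
Let $0<\delta\le1/30$ and $\omega=1+8\delta$. Let $\cE$ be a set of pairs from $\{1,\dots,n\}$, let $p\in(0,1)^\cE$, and let $w^1,\dots,w^h\in[-1,1]^\cE$, with every pair having a nonzero weight in some $w^a$. For $z\in[0,1]^\cE$ define
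\begin{align*}
H_a(z)&=\sum_ew_e^a(z_e-p_e)B_e,\\
S_a(z)&=\omega\sum_e(w_e^a)^2z_e(1-z_e)B_e.
\end{align*}
Suppose that for each $a$ there is a positive vector $u^a\in\R^n$, with mean entry at most $2$, such that
\begin{equation}\label{eq:start}
1/u_i^a+(S_a(p)u^a)_i\le1\quad\text{for all }i.
\end{equation}
Given $q$ linear functionals, one can find in polynomial time a point $z\in[0,1]^\cE$ with the following properties. It agrees with $p$ on these functionals, and $\sum_ez_e=\sum_ep_e$. It satisfies $\nrm{H_a(z)}_2\le1+3\delta$ for all $a$. At most $q/\delta+2hn/\delta^3$ of its coordinates lie in $(0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse} from Lemma~\ref{lem:round}]
Set
\[
u^a=\one+|A_a|\one/\lambda_a.
\]
Its entries are at least $1$ and its Euclidean norm is at most $2\sqrt n$, so its mean entry is at most $2$. For $e=\{i,j\}$ define
\[
p_e=\min\Bigl\{1,\ (1+16\delta)\sum_a\frac{\lambda_a}{\eta_a^2}\,|(A_a)_e|\,u_i^au_j^a\Bigr\}.
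\]
Since $(u^a)^\top|A_a|u^a\le4n\lambda_a$, and this quadratic form counts each pair twice,
\begin{equation}\label{eq:sump}
\sum_ep_e\le(2+32\delta)\,n\sum_a\lambda_a^2/\eta_a^2.
\end{equation}
If $p_e=1$, put $s_e=1$. On the remaining pairs put
\[
w_e^a=\frac{(1+3\delta)(A_a)_e}{\eta_ap_e}.
\]
Then $|w_e^a|\le\eta_a/\lambda_a\le1$. For $\delta\le1/30$ we have $\omega(1+3\delta)^2\le1+16\delta$, and hence
\[
S_a(p)_{ij}\le\frac{|(A_a)_{ij}|}{\lambda_au_i^au_j^a},\qquad (S_a(p)u^a)_i\le\frac{u_i^a-1}{u_i^a}.
\]
This is~\eqref{eq:start}. Apply the lemma, with the functionals rewritten in the variables $z_e=p_es_e$. Then (i) holds. So does (ii), because
\[
H_a(z)=(1+3\delta)(A_a[s]-A_a)/\eta_a.
\]
The number of pairs with $p_e=1$ or $z_e=1$ is at most the sum in~\eqref{eq:sump}. Adding the fractional pairs gives (iii).
\end{proof}

To prove Lemma~\ref{lem:round}, put $N=2hn$ and form the $N\times N$ block-diagonal matrices
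\begin{align*}
H(z)&=\bigoplus_a\bigl(H_a(z)\oplus(-H_a(z))\bigr),\\
S(z)&=\bigoplus_a\bigl(S_a(z)\oplus S_a(z)\bigr).
\end{align*}
Index their $2h$ blocks by $b$, and write $w_e^b=\pm w_e^a$ for the weights in block $b$. Let $\beta=(\log N)/\delta$ and $\smax(K)=\beta^{-1}\log\tr e^{\beta K}$. Then
\[
\lambda_{\max}(K)\le\smax(K)\le\lambda_{\max}(K)+\delta.
\]
For $G\succ0$ with the same block structure, define
\begin{align}
K(z,G)&=H(z)+G^{-1}+\Diag\bigl(S(z)\diag G\bigr),\notag\\
F(z,G)&=\smax K(z,G)+\tfrac\delta N\tr G.\label{eq:pot}
\end{align}

\begin{remark}
The matrix $K$ is modelled on Lehner's formula for the edge of the spectrum of a free operator~\cite{lehner}, which is also central to~\cite{bbvh}. The last term of $K$ reserves room for the variance of the rounding still to be done. Free probability has been applied to matrix discrepancy before~\cite{bjm}, and we claim no priority for that idea. Descending a regularized potential in a subspace where its first-order terms vanish follows~\cite{pv,lwz}. The two points specific to our argument are that $2N$ equations freeze the whole matrix $K$ to first order, and that stationarity in $G$ makes the off-diagonal entries of $G$ small on average.
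\end{remark}

We have $H\preceq K$, and the blocks of $H$ come in opposite pairs. Therefore
\begin{equation}\label{eq:HF}
0\le\nrm{H(z)}_2\le\smax K(z,G)\le F(z,G).
\end{equation}
If $F\le2$, then $G^{-1}\preceq K-H\preceq4I$ and $\tr G\le2N/\delta$, so
\begin{equation}\label{eq:Gbounds}
\tfrac14I\preceq G\preceq(2N/\delta)I.
\end{equation}
Put
\begin{gather*}
M=\frac{e^{\beta K}}{\tr e^{\beta K}},\qquad m=\diag M,\qquad g=\diag G,\\
\Gamma=\Diag(Sm)+\tfrac\delta NI.
\end{gather*}
The gradient of $\smax$ at $K$ is $M$. The gradient of $F$ with respect to $G$ is therefore
\[
\nabla=\Gamma-G^{-1}MG^{-1}.
\]
Call a coordinate \emph{alive} if $0<z_e<1$. The next lemma is the heart of the proof.

\begin{lemma}[Negative Curvature]\label{lem:curv}
Suppose that $F(z,G)\le2$, that $\nrm\nabla_2\le\delta^2/(2N)$, and that $\mu>q/\delta+N/\delta^3$ coordinates are alive. Then one can compute a vector $y$, supported on the alive coordinates, with the following properties. It is annihilated by the $q$ functionals, and $\sum_ey_e=0$. The matrix $Y=H(z+y)-H(z)$ has $\nrm Y_F=1$. Along the curve
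\[
z_t=z+ty,\qquad G_t=(G^{-1}-tY)^{-1},
\]
we have $K(z_t,G_t)=K(z,G)+O(t^2)$ and
\begin{equation}\label{eq:descent}
F(z_t,G_t)\le F(z,G)-\frac{\delta^2}{128N}\,t^2+O(|t|^3).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Consequences of stationarity.} Since $\Gamma\succeq(\delta/N)I$, the bound on $\nabla$ gives $G^{-1}MG^{-1}\succeq(1-\delta/2)\Gamma$. Hence
\begin{equation}\label{eq:stat}
\tfrac\delta NG^2\preceq G\Gamma G\preceq(1+\delta)M.
\end{equation}
Taking traces, and then diagonal entries together with~\eqref{eq:Gbounds}, we obtain
\begin{equation}\label{eq:G2}
\tr G^2\le2N/\delta,\qquad m_i\ge\delta/(32N),\qquad g_i\ge1/4.
\end{equation}

\emph{Freezing the first order.} Write $S(z_t)=S+tS'-t^2S''$. In block $b$, the entries of $S'$ and $S''$ at the pair $e$ are
\[
\omega(w_e^b)^2(1-2z_e)y_e\quad\text{and}\quad\omega(w_e^b)^2y_e^2.
\]
Besides the $q+1$ equations in the statement, impose on $y$ the $2N$ linear equations
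\begin{equation}\label{eq:freeze}
\diag(GYG)=0,\qquad S'g=0.
\end{equation}
Since $q+1+2N\le\delta\mu$, the admissible vectors $y$ form a space of dimension at least $(1-\delta)\mu$.

Along the curve, $H(z_t)+G_t^{-1}$ is constant. Expanding the inverse and using~\eqref{eq:freeze} gives
\[
\diag G_t=g+t^2f+O(|t|^3),\qquad f=\diag(GYGYG).
\]
Consequently
\[
K(z_t,G_t)=K+t^2\Diag(Sf-S''g)+O(|t|^3).
\]
Thus $F$ has no linear term in $t$, and its coefficient of $t^2$ is
\begin{align}
&m^\top Sf+\tfrac\delta N\one^\top f-m^\top S''g\notag\\
&\qquad=\tr(G\Gamma G\cdot YGY)-m^\top S''g\notag\\
&\qquad\le(1+\delta)Q(y)-\omega\sum_eD_ey_e^2.\label{eq:second}
\end{align}
Here we have used~\eqref{eq:stat} and $YGY\succeq0$, and we have set
\begin{align*}
Q(y)&=\tr(MYGY),\\
D_{\{i,j\}}&=\sum_b(w_{\{i,j\}}^b)^2\,(m_i^bg_j^b+m_j^bg_i^b)>0.
\end{align*}
The superscript $b$ selects a block.

\emph{Comparing the two quadratic forms.} The form $Q(y)=\Vert G^{1/2}YM^{1/2}\Vert_F^2$ is positive semidefinite. Its diagonal coefficient at $e=\{i,j\}$ is
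\[
Q_{ee}=\sum_b(w_e^b)^2\bigl(m_i^bg_j^b+m_j^bg_i^b+2M_{ij}^bG_{ij}^b\bigr).
\]
In each block, $M\succeq0$ and $g\ge1/4$ imply
\[
2|M_{ij}|\le2\sqrt{m_im_j}\le8\sqrt{m_ig_j\cdot m_jg_i}\le4(m_ig_j+m_jg_i).
\]
Hence $Q_{ee}/D_e\le1+4\max_b|G_{ij}^b|$. Sum over the alive pairs. By Cauchy--Schwarz, \eqref{eq:G2} and $\mu>N/\delta^3$,
\[
\sum_{e\text{ alive}}\frac{Q_{ee}}{D_e}\le\mu+4\sqrt{\tfrac\mu2\tr G^2}\le\mu+4\sqrt{\frac{\mu N}\delta}\le(1+4\delta)\mu.
\]
The left side is the trace of $Q$ in the coordinates $\sqrt{D_e}\,y_e$. Restricting a positive semidefinite form to a subspace cannot increase its trace. An eigenvector for the smallest eigenvalue on the admissible space therefore satisfies
\begin{align*}
(1+\delta)Q(y)&\le\frac{(1+\delta)(1+4\delta)}{1-\delta}\sum_eD_ey_e^2\\
&\le(1+7\delta)\sum_eD_ey_e^2.
\end{align*}
As $\omega=1+8\delta$, the expression in~\eqref{eq:second} is at most $-\delta\sum_eD_ey_e^2$. Scale $y$ so that $\nrm Y_F=1$, that is, $\sum_{b,e}(w_e^by_e)^2=1/2$. Then~\eqref{eq:G2} gives $\sum_eD_ey_e^2\ge\delta/(128N)$, and~\eqref{eq:descent} follows.
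\end{proof}

\section{Complexity Analysis}\label{sec:complexity}

It remains to turn Lemma~\ref{lem:curv} into a finite descent.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start at $z=p$, with $G$ the diagonal matrix that carries $u^a$ in both blocks belonging to $a$. By~\eqref{eq:start}, $K\preceq I$, and so $F\le1+3\delta$. No step below increases $F$. Thus~\eqref{eq:Gbounds} holds at every iterate.

We first bound the Taylor remainders. The function $\smax$ satisfies the standard smoothness inequality
\begin{equation}\label{eq:smooth}
\smax(K+\Delta)\le\smax(K)+\tr(M\Delta)+\beta\nrm\Delta_2^2.
\end{equation}
Since $|w_e^b|\le1$ and $\nrm Y_F=1$, all entries of $S$, $S'$ and $S''$ are at most $2$ in absolute value. For $0\le t\le\delta/(4N)$ we have $t\nrm G_2\le1/2$. In this range $G_t\succ0$, and the remainder of its Neumann series after the quadratic term has norm at most $2t^3\nrm G_2^4$. The change in $K$ is of second order. Hence~\eqref{eq:smooth} bounds the remainder in~\eqref{eq:descent} by $\Pi t^3$, where $\Pi\ge1$ is a fixed polynomial in $N$ and $1/\delta$.

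Similarly, $G\succeq I/4$ and~\eqref{eq:smooth} give, after enlarging $\Pi$,
\[
F\bigl(z,G-t\nabla/\nrm\nabla_F\bigr)\le F(z,G)-t\nrm\nabla_F+\Pi t^2
\]
for $0\le t\le1/8$.

While more than $q/\delta+N/\delta^3$ coordinates are alive, take one of two steps.

\emph{Gradient step.} If $\nrm\nabla_2>\delta^2/(2N)$, replace $G$ by $G-t\nabla/\nrm\nabla_F$ with $t=\delta^2/(4N\Pi)$. This lowers $F$ by at least $\delta^4/(16N^2\Pi)$.

\emph{Curvature step.} Otherwise follow the curve of Lemma~\ref{lem:curv}. Stop at $t_0=\delta^2/(256N\Pi)$, or earlier if an alive coordinate reaches $0$ or $1$. A step of length $t\le t_0$ lowers $F$ by at least $\delta^2t^2/(256N)$.

A coordinate that reaches $0$ or $1$ never moves again, so at most $n^2$ steps stop early. Every other step lowers $F$ by an inverse polynomial, and $F\ge0$. The process therefore ends after polynomially many steps. Each step consists of linear algebra on matrices of polynomial size and preserves the linear equations exactly. At the end, \eqref{eq:HF} gives $\nrm{H(z)}_2\le1+3\delta$.
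\end{proof}

This completes the proofs of Theorems~\ref{thm:sparse} and~\ref{thm:main}. We have not optimized the polynomial or the lower-order constants, and we do not claim that the procedure is practical.

\section{Optimality}

Let $k_r(\eps)$ be the least $k$ such that every data matrix of rank $r$, with any number $n$ of columns, has an $\eps$-valid kernel with $\off(Z)\le kn$. Define
\[
\Lambda_r=\sup\bigl\{\nrm{\,|P|\,}_2:P\text{ an orthogonal projector of rank }r\bigr\},
\]
the supremum being over all sizes. Clearly $1\le\Lambda_r\le\sqrt r$. By a formula of Chalmers and Lewicki~\cite{cl}, $\Lambda_r$ is the maximal projection constant of $r$-dimensional real normed spaces. We use only the definition.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $0<\eps\le1/4$, and let $n\ge r/\eps^2$ be a multiple of $2r$. There is a data matrix of rank $r$ such that every symmetric $Z$ with $\nrm{Z-P}_2\le\eps$ has
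\[
\off(Z)\ge nr/(128\eps^2).
\]
\item[(b)] For every $r$,
\[
4\Lambda_r^2\le\liminf_{\eps\to0}\eps^2k_r(\eps)\le\limsup_{\eps\to0}\eps^2k_r(\eps)\le16\Lambda_r^2.
\]
\item[(c)] Let $X=\one^\top$ and $0<c<2$. If $k\ge k_0(c)$ and $n\ge n_0(c,k)$, then no symmetric $Z$ with nonnegative off-diagonal entries satisfies all of
\[
X=XZ,\quad\off(Z)\le kn,\quad\nrm{Z-P}_2\le c/\sqrt k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\nrm{Z-P}_2\le\eta$, and let $T$ have entries in $[-1,1]$. Suppose also that at most $kn$ positions are nonzero in both $Z$ and $T$. By duality of the operator and nuclear norms, and then Cauchy--Schwarz,
\begin{align}
\langle P,T\rangle-\eta\nrm T_*&\le\langle Z,T\rangle\le\sqrt{kn}\,\nrm Z_F\notag\\
&\le n\sqrt k\,\bigl(\eta+\sqrt{r/n}\bigr).\label{eq:test}
\end{align}

(a) Let $O$ be the $r\times r$ discrete cosine transform. It is orthogonal, and its entries are at most $\sqrt{2/r}$ in absolute value. Let $X$ be $[I,O]$ with each column repeated $\nu=n/(2r)$ times. With $J$ the $\nu\times\nu$ all-ones matrix,
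\[
P=\frac1{2\nu}\begin{bmatrix}I&O\\O^\top&I\end{bmatrix}\otimes J.
\]
Take
\[
T=\sqrt{\frac r2}\begin{bmatrix}0&O\\O^\top&0\end{bmatrix}\otimes J.
\]
Then $\langle P,T\rangle=\frac n2\sqrt{r/2}$ and $\nrm T_*=n\sqrt{r/2}$. Since $T$ has zero diagonal, \eqref{eq:test} applies with $k=\off(Z)/n$ and $\eta=\eps$. It gives $2\eps\sqrt k\ge\frac14\sqrt{r/2}$.

(b) For the upper bound, apply Theorem~\ref{thm:sparse} to $P$ alone, with $\lambda=\Lambda_r$, $\eta=\eps/2$, $q=nr$ and $\delta=\sqrt\eps/30$. Then shift the result as in the proof of Theorem~\ref{thm:main}.

For the lower bound, fix a $\nu\times\nu$ projector $P_0$ of rank $r$. Let $v\ge0$ be a unit vector with $v^\top|P_0|v=\nrm{\,|P_0|\,}_2$. Split the $n$ indices into $\nu$ nonempty groups of sizes $n_a$, with $n_a/n\to v_a^2$. Let the columns of $R$ be the normalized indicator vectors of the groups. Then $P=RP_0R^\top$ is a projector of rank $r$, and we take $X=P$.

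The sign matrix $T$ of $P$ has rank at most $\nu$, so $\nrm T_*\le n\sqrt\nu$. Also $\langle P,T\rangle/n\to\nrm{\,|P_0|\,}_2$. If $Z$ is an $\eps$-valid kernel, then
\begin{equation}\label{eq:center}
Z'=\frac{Z-(\eps/2)I}{1-\eps/2}
\end{equation}
has the same graph and satisfies $X=XZ'$ and $\nrm{Z'-P}_2\le\eta:=\eps/(2-\eps)$. Apply~\eqref{eq:test} to $Z'$ and let $n\to\infty$. This yields
\[
\eta\sqrt{k_r(\eps)+1}\ge\nrm{\,|P_0|\,}_2-\eta\sqrt\nu.
\]
Now let $\eps\to0$ and take the supremum over $P_0$.

(c) See the Appendix.
\end{proof}

Taking direct sums of the instances in (a) shows that the order $\sum_in_id_i/\eps^2$ is needed for independent subspaces as well. Part (c) shows that the constant $2$ in Corollary~\ref{cor:ram} is optimal. Applied to the matrix~\eqref{eq:center}, it also shows that $16$ cannot be replaced by a smaller constant in Theorem~\ref{thm:main}, as long as property (ii) is kept.

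\section{Summary and Outlook}

Sparse self-expression is compatible with a semidefinite guarantee. For every data matrix and every fixed spectral accuracy, a valid kernel exists with a constant multiple of $nr$ nonzeros, and it can retain the normalized Laplacian of LRR to a fixed additive error. The dependence on the accuracy is that of Ramanujan graphs, and the same rate holds for the entrywise sparsification of any symmetric matrix.

Two questions remain open. The first is the factor of four in Theorem~\ref{thm:lower}(b): cancellation along short cycles might allow signed kernels to beat the Ramanujan constant. The second is computational. Our algorithm starts from the dense projector, and it would be useful to reach the same sparsity in time nearly linear in $n$.

\appendix[Proof of Theorem~\ref{thm:lower}(c)]

Chen, Shi and Trevisan~\cite{cst} proved this bound for doubly stochastic matrices. The shift~\eqref{eq:center} can make diagonal entries negative, so we give a proof that allows this. It adapts the classical Chebyshev-polynomial bound on the diameter~\cite{lps}.

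Choose $0<\theta\le1$ with $c^2e^\theta<4$, and then an integer $j$ with
\begin{equation}\label{eq:j}
\Bigl(\frac4{c^2e^\theta}\Bigr)^j>\frac{640\,e^\theta}{\theta^2}.
\end{equation}
Suppose that $Z$ exists, and put $\eta=c/\sqrt k$. Below, $o(1)$ refers to the limit $n\to\infty$ followed by $k\to\infty$.

Every row of $Z$ has squared norm at most $\eta^2+1/n$, and $|Z_{vv}|\le2\eta$. Let $W\ge0$ be the off-diagonal part of $Z$. Its row sums are uniformly $1+o(1)$, and $\nrm{W-P}_2\le3\eta$. By Cauchy--Schwarz, the number $k_v$ of neighbours of any vertex $v$ is at least $k/5$.

\emph{Cheap walks.} Give the walk $v_0,\dots,v_j$ the weight $n^{-1}\prod_{l=1}^jW_{v_{l-1}v_l}$. For each $l$ and $v$, the walks with $v_l=v$ have total weight $(1+o(1))/n$. The quantity $\sum_{l=0}^j\log(5k_{v_l}/k)$ is nonnegative. By concavity of the logarithm, its weighted mean is at most $(j+1)\log5+o(1)$. Call a walk \emph{cheap} if
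\[
\prod_{l=0}^jk_{v_l}\le(e^\theta k)^{j+1}.
\]
By Markov's inequality, the cheap walks have weight at least $\theta/(\theta+\log5)-o(1)\ge\theta/3$.

A cheap walk stays in the set $V_0=\{v:k_v\le Bk\}$, where $B=(5e^\theta)^{j+1}$. It also satisfies
\[
\prod_{l<j}k_{v_l}\le\rho:=5e^{\theta(j+1)}k^j.
\]
The reciprocals of these products sum to $1$ over all walks from a given vertex. Hence at most $\rho$ cheap walks start at each vertex.

\emph{Most of them are shortest paths.} Measure distances in the graph induced on $V_0$. At most $n(Bk+1)^{j-1}$ ordered pairs are at distance less than $j$. Also $\nrm{W^j}_F^2\le n(3\eta)^{2j}+4^j$. By Cauchy--Schwarz, the walks joining such pairs have total weight at most
\[
(Bk+1)^{(j-1)/2}\bigl((3\eta)^j+2^j/\sqrt n\bigr)=o(1).
\]
So the cheap walks whose ends are at distance exactly $j$ have weight at least $\theta/4$. They join at most $n\rho$ pairs. Let $W_0$ and $Z_0$ be the principal submatrices on $V_0$. Another application of Cauchy--Schwarz gives
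\begin{equation}\label{eq:far}
\sum_{\operatorname{dist}(u,v)=j}(W_0^j)_{uv}^2\ge\frac{n\theta^2}{16\rho}.
\end{equation}

\emph{The contradiction.} Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. By interlacing, all eigenvalues of $Z_0$ but one lie in $[-\eta,\eta]$, and the remaining one lies in $[-\eta,1]$. For large $n$, therefore,
\[
\nrm{\mathcal T_j(Z_0/\eta)}_F^2\le n+\mathcal T_j(1/\eta)^2\le2n.
\]
At a pair at distance exactly $j$, only the leading term of $\mathcal T_j$ contributes, and no diagonal entry of $Z_0$ is involved. The entry there is $2^{j-1}\eta^{-j}(W_0^j)_{uv}$. Together with~\eqref{eq:far}, this gives
\[
4^{j-1}\eta^{-2j}\theta^2\le32\rho.
\]
Substituting $\eta$ and $\rho$ contradicts~\eqref{eq:j}. \hfill$\square$

\end{document}
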